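\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\newcommand{\tA}{{\tens{A}}}
\newcommand{\tB}{{\tens{B}}}
\newcommand{\tE}{{\tens{E}}}
\newcommand{\tP}{{\tens{P}}}
\newcommand{\tR}{{\tens{R}}}
\newcommand{\tX}{{\tens{X}}}
\newcommand{\tY}{{\tens{Y}}}
\newcommand{\tZ}{{\tens{Z}}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\bcirc}{\mathrm{bcirc}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{Block Gauss-Seidel methods for t-product tensor regression with Markovian sampling}
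\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Castillo et al.\ proved that the tensor randomized block Gauss-Seidel method converges linearly when its blocks are drawn independently. We remove the independence assumption and determine exactly what its removal costs. Let the blocks follow any irreducible Markov chain with Poincar\'e constant $\gamma$, and let $1-\delta$ be the exact mean-square convergence factor under independent sampling from the stationary distribution. We prove that the unchanged method converges with factor $1-\gamma\delta$, and that the multiplier $\gamma$ is best possible for every chain. No reversibility, aperiodicity or rank assumption is needed. For reversible chains, this improves quadratically on the usual mixing-time argument. The constant in our bound is proportional to the square root of the tubal rank. We show that some power of the rank is unavoidable, because a dimension-free bound must pay $\gamma^2$ in place of $\gamma$, and we prove a dimension-free bound that matches this for ill-conditioned problems.
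\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the least-squares problem
\begin{equation}\label{eq:regression}
\min_{\tX\in\R^{n\times l\times p}}\|\tA\tX-\tB\|_F^2,
\end{equation}
in which a nonzero operator $\tA\in\R^{m\times n\times p}$ and data $\tB\in\R^{m\times l\times p}$ are given, and tensors are multiplied with the t-product~\cite{KM}. We write $\tX^\ddagger$ for a minimizer. The residual error of an iterate $\tX^{(k)}$ is
\[
\tY^{(k)}=\tA\tX^{(k)}-\tA\tX^\ddagger .
\]

The tensor randomized block Gauss-Seidel (TRBGS) method repeatedly picks a block $\tau$ of column slices of $\tA$ and minimizes~\eqref{eq:regression} over the corresponding unknowns. Let $\tP_\tau$ be the orthogonal projector onto the range of this block. The main theorem of Castillo et al.~\cite[Theorem~1]{source} states that, if the blocks are independent and identically distributed, then
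\begin{equation}\label{eq:source}
\E\|\tY^{(k)}\|_F^2\le\big(1-\sigma_{\min}(\bcirc(\E\,\tP_\tau))\big)^k\,\|\tY^{(0)}\|_F^2 .
\end{equation}

Independence requires that every block be available at every step. This is restrictive in the situations that motivate column-action methods. When the slices are spread over a network, the residual can most easily be passed to a neighboring server. When loading slices is expensive, one would like to keep most of the current block. In these cases, and also for the classical cyclic order, the blocks form a Markov chain. The proof of~\eqref{eq:source} then breaks down, since the blocks reachable in one step may all be orthogonal to the current error. We prove a replacement for~\eqref{eq:source} that holds for every irreducible chain and whose rate is sharp for each of them.

\subsection{Notation}

Tensors are written in bold calligraphic letters, and $[n]=\{1,\dots,n\}$. For $\tau\subset[n]$, the tensor $\tA_{:\tau:}$ consists of the column slices indexed by $\tau$. The same slices of the identity tensor form $\tE_\tau$, so $\tA\tE_\tau=\tA_{:\tau:}$. The symbols $*$ and $\dagger$ denote the adjoint and the pseudoinverse, and $\preceq$ is the positive semidefinite order. The block-circulant matrix built from the frontal slices of $\tA$ is $\bcirc(\tA)$. Logarithms are natural.

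Let $\widehat A_1,\dots,\widehat A_p$ be the frontal slices of the discrete Fourier transform of $\tA$ along its third mode. We use the t-product only through the following description; see~\cite{KM}.

\begin{fact}\label{fact:fourier}
The Fourier slices of $\tA\tX$, $\tA^*$ and $\tA^\dagger$ are $\widehat A_j\widehat X_j$, $\widehat A_j^*$ and $\widehat A_j^\dagger$. Moreover, $\|\tX\|_F^2=p^{-1}\sum_j\|\widehat X_j\|_F^2$, and $\bcirc(\tA)$ is unitarily equivalent to the block diagonal matrix with blocks $\widehat A_j$.
\end{fact}

The \emph{tubal rank} of $\tA$ is $d=\max_j\operatorname{rank}\widehat A_j\le\min\{m,n\}$. If only the first frontal slice of a tensor is nonzero, then all its Fourier slices equal that slice. Hence each matrix example below gives an example for every $p$.

Let $T$ be a finite set of at least two blocks. Let $K$ be an irreducible transition matrix on $T$ with stationary distribution $\pi$. Independent sampling corresponds to the matrix $K_\pi$ whose rows all equal $\pi$.

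\begin{definition}
The \emph{Poincar\'e constant} of $K$ is
\[
\gamma=\min_f\ \frac{\frac12\sum_{\tau,\tau'}\pi(\tau)K(\tau,\tau')\,(f(\tau)-f(\tau'))^2}{\Var_\pi f}>0,
\]
where $f$ ranges over the nonconstant real functions on $T$. If $K$ is aperiodic, its \emph{mixing time} is the least $h\ge1$ such that $\frac12\pi(\tau')\le K^h(\tau,\tau')\le2\pi(\tau')$ for all $\tau,\tau'$.
\end{definition}

For a reversible chain, $1-\gamma$ is the second largest eigenvalue of $K$. For $K_\pi$ we have $\gamma=1$.

For functions on $T$ with values in a Hilbert space, put $\langle F,G\rangle_\pi=\sum_\tau\pi(\tau)\langle F(\tau),G(\tau)\rangle$ and $\overline F=\E_\pi F$. The adjoint of $K$ for this inner product is
\[
(K^*F)(\tau')=\frac1{\pi(\tau')}\sum_\tau\pi(\tau)K(\tau,\tau')F(\tau).
\]
Applying the definition of $\gamma$ to each real coordinate of $F$ gives
\begin{equation}\label{eq:poincare}
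\re\langle F,K^*F\rangle_\pi\le\|F\|_\pi^2-\gamma\big(\|F\|_\pi^2-\|\overline F\|^2\big).
\end{equation}

\subsection{Randomized Gauss-Seidel methods with independent sampling}

Bounds of the form~\eqref{eq:source} go back to Leventhal and Lewis~\cite{LL} for single columns and to Gower and Richt\'arik~\cite{GR} for general block distributions. As written, the factor in~\eqref{eq:source} equals one whenever $m>n$. The standard remedy~\cite{SDA} is to use the smallest eigenvalue $\mu_\tA$ of $\bcirc(\E_\pi\tP_\tau)$ on the range of $\bcirc(\tA)$. Agaskar, Wang and Lu~\cite{AWL} observed, for the Kaczmarz method, that the exact mean-square factor is the top eigenvalue of an averaged Kronecker square. We denote this factor by $1-\delta_\tA$. Neither of these two refinements is new here.

Recent work includes averaged and heavy-ball block methods for~\eqref{eq:regression}~\cite{JKY}, sharper bounds for arbitrary fixed block distributions~\cite{XY}, and a randomized conjugate gradient variant~\cite{ZCHX}. All of these draw their blocks independently.

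\subsection{Markovian and cyclic sampling}\label{sec:markov}

Sun, Sun, Xu and Yin~\cite{SSXY} proved linear convergence of block coordinate descent along a Markov chain by waiting for the chain to mix. In our setting, an argument of this kind runs as follows. Since $\tP_{\tau_{k+h}}\tY^{(k+h)}=0$ and each step is an orthogonal projection,
\[
\|\tP_{\tau_{k+h}}\tY^{(k)}\|_F^2\le\|\tY^{(k)}-\tY^{(k+h)}\|_F^2\le h\big(\|\tY^{(k)}\|_F^2-\|\tY^{(k+h)}\|_F^2\big).
\]
Given the first $k\ge1$ blocks, the left side has expectation at least $\frac12\mu_\tA\|\tY^{(k)}\|_F^2$. This gives a decay exponent of $\mu_\tA/(2h^2)$ per iteration. A linear dependence on the mixing time is known for gradient methods that discard samples~\cite{NWBJN}, shrink the step size~\cite{Even}, or average over batches~\cite{Bez}. Those results do not cover a method that performs an exact block minimization at every step.

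The cyclic order is a periodic chain and has been studied separately; see~\cite{OZ,YD}. Sun and Ye~\cite{SY} used nearly parallel columns to show that cyclic Gauss-Seidel on $N$ columns can be slower than the randomized method by a factor of order $N^2$.

\subsection{Random walks and matrix products}

In dimension one, a product of projectors only records whether the chain has avoided a set of states. Theorem~\ref{thm:main} is thus a noncommutative form of the hitting estimate for expander walks~\cite{AKS,AFWZ}, and its proof follows the same outline. Matrix analogues of such estimates are known for sums~\cite{GLSS}. The second-moment recursion we use is standard for Markov jump linear systems~\cite{CFM}. The convexity step in Lemma~\ref{lem:damped} is adapted from Le\'on and Perron~\cite{LP}. The telescoping of time averages in the proof of Theorem~\ref{thm:free} is in the spirit of~\cite{Cha}.

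\subsection{Contributions and Organization}

We prove that TRBGS converges with factor $1-\gamma\delta_\tA$ along every irreducible chain (Theorem~\ref{thm:main}). We also prove that, for each chain, the worst-case slowdown relative to independent sampling is exactly $1/\gamma$ (Theorem~\ref{thm:sharp}). To our knowledge, this slowdown had not been determined even up to a constant factor for general reversible chains. Theorem~\ref{thm:avg} treats the pseudoinverse-free method of~\cite{source}. Theorems~\ref{thm:free} and~\ref{thm:lower} describe a phenomenon absent under independent sampling: the best rate that holds uniformly in the dimension can be much slower than the asymptotic rate in every fixed dimension.

Section~\ref{sec:results} states these results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} applies them to cyclic orders, to networks, and to a rule that exchanges one slice per iteration.

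\section{Methods and Main Results}\label{sec:results}

\subsection{Block Gauss-Seidel methods with Markovian sampling}

Algorithm~\ref{alg:main} contains TRBGS and its averaging variant TRBAGS, which has a step size $\omega>0$. The updates are those of~\cite{source}, written with a pseudoinverse so that rank-deficient blocks are allowed. Only the sampling is more general.

\begin{algorithm}
\caption{TRBGS and TRBAGS with Markovian sampling}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\tA$, $\tB$, $\tX^{(0)}$, a transition matrix $K$, an initial distribution $\pi_1$
\State $\tR^{(0)}=\tA\tX^{(0)}-\tB$
\For{$k=1,2,\dots$}
\State Draw $\tau_k$ from $\pi_1$ if $k=1$, and from $K(\tau_{k-1},\cdot)$ otherwise
\State $\tZ=\tA_{:\tau_k:}^\dagger\tR^{(k-1)}$ (TRBGS) \quad or \quad $\tZ=\omega\tA_{:\tau_k:}^*\tR^{(k-1)}$ (TRBAGS)
\State $\tX^{(k)}=\tX^{(k-1)}-\tE_{\tau_k}\tZ$, \quad $\tR^{(k)}=\tR^{(k-1)}-\tA_{:\tau_k:}\tZ$
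\EndFor
\end{algorithmic}
\end{algorithm}

The initial distribution enters our bounds through $\chi=\|\pi_1/\pi\|_\pi$. This equals one for a stationary start and never exceeds $(\min_\tau\pi(\tau))^{-1/2}$.

From now on, $j$ ranges over the indices with $\widehat A_j\ne0$. Let $H_j$ be the range of $\widehat A_j$. On $H_j$, let $P_{j,\tau}$ be the orthogonal projector onto the range of $(\widehat A_j)_{:\tau}$, and let $Q_{j,\tau}=I-P_{j,\tau}$. Equip the operators on $H_j$ with the Frobenius inner product, and define $\sQ_{j,\tau}V=Q_{j,\tau}VQ_{j,\tau}$. The two parameters mentioned in the introduction are
\begin{equation}\label{eq:parameters}
\mu_\tA=\min_j\lambda_{\min}(\E_\pi P_{j,\tau}),\qquad
\delta_\tA=1-\max_j\lambda_{\max}(\E_\pi\sQ_{j,\tau}).
\end{equation}
Both are positive if the blocks cover $[n]$. We exclude the trivial case $\delta_\tA=1$, in which every block solves the problem in one step. The asymptotic convergence factor of TRBGS is
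\[
\rho_\tA(K)=\limsup_{k\to\infty}\Big(\sup_{\tY^{(0)}\ne0}\frac{\E\|\tY^{(k)}\|_F^2}{\|\tY^{(0)}\|_F^2}\Big)^{1/k},\qquad\text{with }\pi_1=\pi .
\]
Lemma~\ref{lem:reduction} shows that $\rho_\tA(K_\pi)=1-\delta_\tA$ and $\mu_\tA\le\delta_\tA\le2\mu_\tA$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let the blocks of TRBGS follow an irreducible Markov chain with Poincar\'e constant $\gamma$, and let $\tA$ have tubal rank $d$. Then $\gamma\delta_\tA\le1$, and for all $\tB$, $\tX^{(0)}$ and $k\ge1$,
\begin{equation}\label{eq:main}
\E\|\tA\tX^{(k)}-\tA\tX^\ddagger\|_F^2\le2\chi\sqrt d\,(1-\gamma\delta_\tA)^{k-1}\|\tA\tX^{(0)}-\tA\tX^\ddagger\|_F^2 .
\end{equation}
If the minimizer $\tX^\ddagger$ is unique and $\kappa(\tA)$ is the condition number of $\bcirc(\tA)$, then also
\begin{equation}\label{eq:absolute}
\E\|\tX^{(k)}-\tX^\ddagger\|_F^2\le2\chi\sqrt d\,\kappa^2(\tA)(1-\gamma\delta_\tA)^{k-1}\|\tX^{(0)}-\tX^\ddagger\|_F^2 .
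\end{equation}
For reversible chains, the factor $2$ can be omitted.
\end{theorem}

For independent sampling, the factor in~\eqref{eq:main} is the exact one, so it is at most the factor in~\eqref{eq:source}. The leading constant is larger than in~\eqref{eq:source}. Section~\ref{sec:dimension} shows that some dependence on $d$ is necessary for general chains.

To compare with the exponent $\mu_\tA/(2h^2)$ of Section~\ref{sec:markov}, note that a stationary chain satisfies
\[
\Var_\pi f\le\E(f(\tau_{h+1})-f(\tau_1))^2\le h^2\,\E(f(\tau_2)-f(\tau_1))^2 .
\]
Thus $\gamma\ge1/(2h^2)$, and the exponent $\gamma\delta_\tA$ is never smaller. For reversible chains, $K^h\ge\frac12K_\pi$ entrywise implies $|1-\gamma|^h\le\frac12$, so $\gamma\ge1/(2h)$. In this case the exponent improves by a factor of at least $h$.

The next theorem shows that no property of the chain can give a better multiplier than $\gamma$.

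\begin{theorem}\label{thm:sharp}
Let $K$ be any irreducible transition matrix on $N\ge2$ states, identified with the blocks $\{1\},\dots,\{N\}$. For every $m\ge2$ and $p\ge1$,
\[
\inf_{\tA}\ \frac{1-\rho_\tA(K)}{1-\rho_\tA(K_\pi)}=\gamma,
\]
where the infimum is over nonzero $\tA\in\R^{m\times N\times p}$ with $\delta_\tA<1$.
\end{theorem}

For TRBAGS, define $\delta_{\tA,\omega}$ as in~\eqref{eq:parameters}, but with $Q_{j,\tau}=I-\omega(\widehat A_j)_{:\tau}(\widehat A_j)_{:\tau}^*$. Let $\sigma=\max_{\tau\in T}\sigma_{\max}(\bcirc(\tA_{:\tau:}))$, let $\sigma_+$ be the smallest nonzero singular value of $\bcirc(\tA)$, and let $c_\pi=\min_{i\in[n]}\pi(\{\tau:i\in\tau\})$.

\begin{theorem}\label{thm:avg}
Suppose $0<\omega\sigma^2\le1$. Put $\theta=1-(1-\omega\sigma^2)^2$ and $\gamma_1=\min\{\gamma,1\}$. Then~\eqref{eq:main} and~\eqref{eq:absolute} hold for TRBAGS with $1-\gamma\delta_\tA$ replaced by
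\[
1-\frac{\gamma_1}{\gamma_1+(1-\gamma_1)\theta}\,\delta_{\tA,\omega}.
\]
Moreover, $\delta_{\tA,\omega}\ge(2\omega-\omega^2\sigma^2)c_\pi\sigma_+^2$.
\end{theorem}

For these step sizes and uniform independent sampling, this factor is at most that of~\cite[Theorem~2]{source}. If $\omega\sigma^2\le\gamma_1$, the multiplier of $\delta_{\tA,\omega}$ is at least $1/3$, so dependence between blocks costs only a constant factor in the rate.

\subsection{Dependence on the dimension}\label{sec:dimension}

The factor $\chi\sqrt d$ in Theorem~\ref{thm:main} can be removed at the price of a slower rate.

\begin{theorem}\label{thm:free}
Suppose that $K$ is also aperiodic, with mixing time $h$, and that $\mu_\tA>0$. Let $L=h+1+\lceil6/(\gamma\sqrt{\mu_\tA})\rceil$. For every initial distribution, TRBGS satisfies
\[
\E\|\tY^{(k)}\|_F^2\le\Big(1-\frac1{7L}\Big)^{\lfloor k/L\rfloor}\|\tY^{(0)}\|_F^2 .
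\]
\end{theorem}

The exponent here is of order $\min\{\gamma^2\mu_\tA,h^{-2}\}$. The second power of $\gamma$ cannot be avoided, even for reversible chains started in equilibrium.

\begin{theorem}\label{thm:lower}
Let $0<\gamma\le1$, $0<\mu\le1/75$ and $\Lambda=\log(1/(\gamma\mu))$. There is a reversible chain with Poincar\'e constant $\gamma$ and mixing time $h\le\lceil\Lambda/\gamma\rceil$ that has the following property. For every $k\ge1$ there is a consistent system, with disjoint blocks indexed by the states, such that
\[
\mu_\tA\ge\mu,\qquad\log d\le\Lambda(4\Lambda+61\gamma\mu k),
\]
and TRBGS with $\tX^{(0)}=0$ and $\pi_1=\pi$ satisfies
\[
\E\|\tY^{(k)}\|_F^2\ge\tfrac12e^{-18\gamma^2\mu k}\|\tY^{(0)}\|_F^2>0 .
\]
\end{theorem}

Given $c>0$, fix $\gamma<c/18$ and let $k\to\infty$. Since $\log d=O(k)$, no general bound of the form $C(K)\,d^{o(1)}e^{-c\gamma\mu_\tA k}$ can hold.

The theorem also nearly determines the number of iterations needed to divide the mean squared error by four from a stationary start. Suppose $\Lambda^2\le1/\mu$ and $\log d\ge8\Lambda^2$. For the chain above, the worst case over tensors with $\mu_\tA\ge\mu$ and tubal rank at most $d$ lies between absolute constant multiples of
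\[
\frac1{\gamma\mu}\min\Big\{\frac{\log d}{\Lambda},\frac1\gamma\Big\}
\qquad\text{and}\qquad
\frac1{\gamma\mu}\min\Big\{\log d,\frac1\gamma\Big\}.
\]
The upper estimate combines Theorems~\ref{thm:main} and~\ref{thm:free}.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Lemmas}

The first lemma reduces both methods to products of matrices and collects the known facts about independent sampling.

\begin{lemma}\label{lem:reduction}
For either method, each column $e_k$ of the $j$th Fourier slice of $\tY^{(k)}$ lies in $H_j$ and satisfies $e_k=Q_{j,\tau_k}e_{k-1}$. Moreover,
\begin{equation}\label{eq:onestep}
\lambda_{\max}(\E_\pi\sQ_{j,\tau})\le\lambda_{\max}(\E_\pi Q_{j,\tau}^2).
\end{equation}
For TRBGS, $\mu_\tA\le\delta_\tA\le2\mu_\tA$ and $\rho_\tA(K_\pi)=1-\delta_\tA$.
\end{lemma}

\begin{proof}
By the normal equations, both $\tA_{:\tau:}^*$ and $\tA_{:\tau:}^\dagger$ annihilate $\tA\tX^\ddagger-\tB$. We may therefore replace $\tR^{(k-1)}$ by $\tY^{(k-1)}$ in the formula for $\tZ$. Multiplying the update by $\tA$ and using Fact~\ref{fact:fourier} gives the recursion. For Hermitian $Q$,
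\[
\langle V,QVQ\rangle=\langle QV,VQ\rangle\le\tfrac12\big(\|QV\|_F^2+\|VQ\|_F^2\big),
\]
and averaging gives~\eqref{eq:onestep}.

For projectors,~\eqref{eq:onestep} gives $\delta_\tA\ge\mu_\tA$. If a unit eigenvector $v\in H_j$ attains $\mu_\tA$, the test matrix $vv^*$ gives $1-\delta_\tA\ge\E_\pi(v^*Q_{j,\tau}v)^2\ge(1-\mu_\tA)^2$.

Under independent sampling, $\E e_ke_k^*=(\E_\pi\sQ_{j,\tau})^k(e_0e_0^*)$, and $\E_\pi\sQ_{j,\tau}$ is positive semidefinite. The trace of $\E e_ke_k^*$ lies between its Frobenius norm and $\sqrt d$ times that norm. The matrices $e_0e_0^*$ span all operators on $H_j$. Finally, allowing complex data does not change the supremum defining $\rho_\tA$, because the iteration acts separately on real and imaginary parts. Hence $\rho_\tA(K_\pi)=1-\delta_\tA$.
\end{proof}

By Fact~\ref{fact:fourier}, it suffices to prove the upper bounds for one column of one Fourier slice, so we drop the index $j$. In the next two lemmas, $0\preceq Q_\tau\preceq I$ are operators on a complex Hilbert space of dimension at most $d$, and $e_k=Q_{\tau_k}e_{k-1}$ with $e_0$ fixed. On operator-valued functions $U$ on $T$, define
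\[
(\sQ U)(\tau)=\sQ_\tau U(\tau)=Q_\tau U(\tau)Q_\tau,\qquad\sT=\sQ^{1/2}K^*\sQ^{1/2}.
\]
The operator $\sQ$ is a positive semidefinite contraction, and $(\sQ^{1/2}U)(\tau)=Q_\tau^{1/2}U(\tau)Q_\tau^{1/2}$.

Inequality~\eqref{eq:poincare} controls only the real part of the quadratic form of $\sT$. The next lemma shows that this suffices, even for periodic chains. We use Berger's power inequality~\cite{Pearcy}: the numerical radius $w(\sT)=\sup_{\|U\|=1}|\langle U,\sT U\rangle|$ of an operator on a complex Hilbert space satisfies
\[
\|\sT^k\|\le2w(\sT^k)\le2w(\sT)^k .
\]

\begin{lemma}\label{lem:transfer}
If $\re\langle U,\sT U\rangle_\pi\le\alpha\|U\|_\pi^2$ for all $U$, then $\E\|e_k\|^2\le2\chi\sqrt d\,\alpha^{k-1}\|e_0\|^2$ for $k\ge1$. If $K$ is reversible, the factor $2$ can be omitted.
\end{lemma}

\begin{proof}
Let $\Sigma_k(\tau)=\E[e_ke_k^*\mathbf 1_{\tau_k=\tau}]/\pi(\tau)$ for $k\ge1$, and let $\Sigma_0=(\pi_1/\pi)e_0e_0^*$. Then $\Sigma_1=\sQ\Sigma_0$, and the Markov property gives $\Sigma_{k+1}=\sQ K^*\Sigma_k$ for $k\ge1$. Thus $\Sigma_k=\sQ^{1/2}\sT^{k-1}\sQ^{1/2}\Sigma_0$ and
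\begin{equation}\label{eq:trace}
\E\|e_k\|^2=\langle I,\Sigma_k\rangle_\pi\le\sqrt d\,\|\sT^{k-1}\|\,\chi\|e_0\|^2 .
\end{equation}

We claim that $w(\sT)\le\alpha$. Given $U$, split a singular value decomposition of each $U(\tau)$ evenly, writing $U(\tau)=F_\tau G_\tau^*$ so that
\[
U_1(\tau)=F_\tau F_\tau^*\qquad\text{and}\qquad U_2(\tau)=G_\tau G_\tau^*
\]
have the same singular values as $U(\tau)$. Let $(\tau,\tau')$ have distribution $\pi(\tau)K(\tau,\tau')$, and put $C=Q_{\tau'}^{1/2}Q_\tau^{1/2}$. Then
\[
\langle U,\sT U\rangle_\pi=\E\tr\big(U(\tau')^*CU(\tau)C^*\big)=\E\tr\big((F_{\tau'}^*CF_\tau)(G_{\tau'}^*CG_\tau)^*\big).
\]
The same identity applies to $U_1$ and $U_2$, whose quadratic forms are therefore real and nonnegative. It follows that
\begin{align*}
|\langle U,\sT U\rangle_\pi|&\le\tfrac12\E\|F_{\tau'}^*CF_\tau\|_F^2+\tfrac12\E\|G_{\tau'}^*CG_\tau\|_F^2\\
&=\tfrac12\langle U_1,\sT U_1\rangle_\pi+\tfrac12\langle U_2,\sT U_2\rangle_\pi\le\alpha\|U\|_\pi^2 .
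\end{align*}
This proves the claim, and the power inequality bounds~\eqref{eq:trace}. If $K$ is reversible, then $\sT$ is self-adjoint and $\|\sT\|=w(\sT)$.
\end{proof}

The last lemma verifies the hypothesis of Lemma~\ref{lem:transfer} for damped steps.

\begin{lemma}\label{lem:damped}
Let $0<\theta\le1$ and $\delta\ge0$. Suppose $\sQ_\tau\succeq(1-\theta)I$ for all $\tau$ and $\E_\pi\sQ_\tau\preceq(1-\delta)I$. Put $c=\gamma_1+(1-\gamma_1)\theta$ and $a=\gamma_1\delta/c$. Then $\re\langle U,\sT U\rangle_\pi\le(1-a)\|U\|_\pi^2$ for all $U$.
\end{lemma}

\begin{proof}
The hypotheses imply $\delta\le\theta$. By continuity we may assume $\delta<\theta$. Since $c\ge\max\{\gamma_1,\theta\}$, we then have $a<\gamma_1$. Hence
\[
\phi(t)=\frac{\gamma_1t}{1-a-(1-\gamma_1)t}
\]
has a positive denominator on $[0,1]$, and is increasing and convex there. Bound $\phi$ by its chord on $[1-\theta,1]$ and put $r=\delta/\theta$. This shows that the largest eigenvalue of $\E_\pi\phi(\sQ_\tau)$ is at most
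\begin{align*}
(1-r)\phi(1)+r\phi(1-\theta)
&=1+\frac{(1-r)\delta}{c-\delta}-\frac{\delta(c-\gamma_1r)}{c^2-\gamma_1\delta}\\
&=1-\frac{r\delta(c-\gamma_1)(c-\theta)}{(c-\delta)(c^2-\gamma_1\delta)}\le1 .
\end{align*}
Let $V=\sQ^{1/2}U$, and regard $\overline V$ as a constant function. The Cauchy-Schwarz inequality with the positive definite weight $(1-a)I-(1-\gamma_1)\sQ$ gives
\[
\gamma_1\|\overline V\|_F^4=\gamma_1|\langle\sQ^{1/2}\overline V,U\rangle_\pi|^2
\le\langle\overline V,\phi(\sQ)\overline V\rangle_\pi\Big((1-a)\|U\|_\pi^2-(1-\gamma_1)\|V\|_\pi^2\Big).
\]
The first factor on the right is at most $\|\overline V\|_F^2$, and the second is nonnegative. Therefore
\[
(1-\gamma_1)\|V\|_\pi^2+\gamma_1\|\overline V\|_F^2\le(1-a)\|U\|_\pi^2 .
\]
By~\eqref{eq:poincare}, the left side is at least $\re\langle V,K^*V\rangle_\pi=\re\langle U,\sT U\rangle_\pi$.
\end{proof}

\subsection{Proofs of the convergence rates and their sharpness}

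\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\sQ=\sQ^{1/2}$ is an orthogonal projector. If $V=\sQ V$, then
\[
\|\overline V\|_F^2=\langle\sQ\overline V,V\rangle_\pi\le\|\sQ\overline V\|_\pi\|V\|_\pi\le\sqrt{1-\delta_\tA}\,\|\overline V\|_F\|V\|_\pi .
\]
So $\|\overline V\|_F^2\le(1-\delta_\tA)\|V\|_\pi^2$, and~\eqref{eq:poincare} gives
\begin{equation}\label{eq:form}
\re\langle V,K^*V\rangle_\pi\le(1-\gamma\delta_\tA)\|V\|_\pi^2 .
\end{equation}
Since $\delta_\tA<1$, the function $V(\tau)=Q_\tau$ is nonzero in some Fourier slice. For this $V$, the left side of~\eqref{eq:form} is nonnegative, so $\gamma\delta_\tA\le1$.

Now take $V=\sQ U$ in~\eqref{eq:form}. Since $\|V\|_\pi\le\|U\|_\pi$, Lemma~\ref{lem:transfer} applies in every slice with $\alpha=1-\gamma\delta_\tA$. Summing over columns and slices proves~\eqref{eq:main}. If the minimizer is unique, $\bcirc(\tA)$ has full column rank. Bounding both sides of~\eqref{eq:main} by its extreme singular values gives~\eqref{eq:absolute}.
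\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Theorem~\ref{thm:main} shows that the infimum is at least $\gamma$. For the converse we use nearly parallel columns, as in~\cite{SY}, with angles adapted to the chain. Let $f$ attain the minimum defining $\gamma$, with $\Var_\pi f=1$. For small $\eps>0$, take the matrix whose column $\tau$ is $(-\sin(\eps f(\tau)),\cos(\eps f(\tau)))^\top$, padded with zeros if $m>2$. It has rank two. On its range,
\[
Q_\tau=v_\tau v_\tau^*,\qquad v_\tau=(\cos(\eps f(\tau)),\sin(\eps f(\tau)))^\top .
\]

The map $\sQ_\tau$ is the rank-one projector onto $Q_\tau$. Hence $1-\delta_\tA$ is the largest eigenvalue of the Gram matrix with entries
\[
\sqrt{\pi(\tau)\pi(\tau')}\,\cos^2\big(\eps f(\tau)-\eps f(\tau')\big).
\]
At $\eps=0$ this eigenvalue is simple, with eigenvector $\sqrt\pi$. First-order perturbation in $\eps^2$ gives
\[
\delta_\tA=\eps^2\sum_{\tau,\tau'}\pi(\tau)\pi(\tau')(f(\tau)-f(\tau'))^2+O(\eps^4)=2\eps^2+O(\eps^4).
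\]
Starting from $e_0=(1,0)^\top$, we have
\[
\|e_k\|^2=\cos^2(\eps f(\tau_1))\prod_{i=1}^{k-1}\cos^2\big(\eps f(\tau_{i+1})-\eps f(\tau_i)\big).
\]
Jensen's inequality and stationarity give
\[
\log\rho_\tA(K)\ge\E\log\cos^2\big(\eps f(\tau_2)-\eps f(\tau_1)\big)=-2\gamma\eps^2+O(\eps^4).
\]
The ratio in the theorem is therefore at most $\gamma+O(\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
The eigenvalues of $Q_\tau$ lie in $[1-\omega\sigma^2,1]$, so those of $\sQ_\tau$ lie in $[1-\theta,1]$. Apply Lemmas~\ref{lem:damped} and~\ref{lem:transfer}, and conclude as in the proof of Theorem~\ref{thm:main}. For the last assertion, write $A$ for a Fourier slice. On its range,
\[
Q_\tau^2\preceq I-(2\omega-\omega^2\sigma^2)A_{:\tau}A_{:\tau}^*,\qquad
\E_\pi A_{:\tau}A_{:\tau}^*\succeq c_\pi AA^*\succeq c_\pi\sigma_+^2I .
\]
The bound on $\delta_{\tA,\omega}$ now follows from~\eqref{eq:onestep}.
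\end{proof}

\subsection{Proofs of the results on the dimension}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Write $\mu=\mu_\tA$ and $t=\lceil6/(\gamma\sqrt\mu)\rceil$, so that $L=h+t+1$. By the Markov property, it suffices to show that $\E\|e_L\|^2\le1-1/(7L)$ for every unit vector $e_0$ and every initial distribution. Put
\[
\Delta_i=e_{i-1}-e_i,\qquad\xi=\sum_{i=1}^L(\E\|\Delta_i\|^2)^{1/2}.
\]
The Pythagorean theorem and the Cauchy-Schwarz inequality give $\xi^2\le L(1-\E\|e_L\|^2)$. It is therefore enough to prove $\xi\ge2/5$.

Define
\[
u_i(\tau)=\frac{\E[e_i\mathbf 1_{\tau_i=\tau}]}{\pi(\tau)},\qquad
b_i(\tau)=\frac{\E[\Delta_i\mathbf 1_{\tau_i=\tau}]}{\pi(\tau)},\qquad
g=\frac1t\sum_{i=h+1}^{h+t}u_i .
\]
For $i\ge h+1$, the distribution of $\tau_i$ is at most $2\pi$. By Cauchy-Schwarz, $\|u_i\|_\pi^2\le2$ and $\|b_i\|_\pi^2\le2\E\|\Delta_i\|^2$ for these $i$. The Markov property gives $K^*u_i=u_{i+1}+b_{i+1}$, so
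\[
\|g-K^*g\|_\pi=\frac1t\Big\|u_{h+1}-u_L-\sum_{i=h+2}^Lb_i\Big\|_\pi\le\frac{\sqrt2\,(2+\xi)}t .
\]
Since $K^*$ fixes constants, applying~\eqref{eq:poincare} to $g-\overline g$ gives $\gamma\|g-\overline g\|_\pi\le\|g-K^*g\|_\pi$. Since $P_\tau g(\tau)=0$ for each $\tau$, we also have
\[
\mu\|\overline g\|^2\le\E_\pi\|P_\tau\overline g\|^2=\E_\pi\|P_\tau(\overline g-g(\tau))\|^2\le\|g-\overline g\|_\pi^2 .
\]
Finally, $\overline g$ is an average of vectors $\E e_i$ with $i\le L$, so $\|\overline g-e_0\|\le\xi$. Together these estimates give
\[
1-\xi\le\|\overline g\|\le\frac{\sqrt2\,(2+\xi)}{\gamma\sqrt\mu\,t}\le\frac{2+\xi}4,
\]
and hence $\xi\ge2/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct projectors on an infinite tree for which each step after the first removes, on average, an $O(\gamma^2\mu)$ fraction of the squared error. We then show that the error moves away from the root slowly, and truncate the tree.

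\smallskip
\emph{Step 1: the chain.} Let $D=\lceil1/(3\gamma\mu)\rceil$, so that $2\le D\le1/(2\gamma\mu)$. The states are the sign vectors $\tau=(\tau(1),\dots,\tau(D))\in\{\pm1\}^D$. At each step, every coordinate is flipped independently with probability $\gamma/2$. This chain is symmetric, and its eigenvalues are $(1-\gamma)^i$ for $0\le i\le D$. Its Poincar\'e constant is therefore $\gamma$. For $t\ge\Lambda/\gamma$, the ratio $K^t(\tau,\tau')/\pi(\tau')$ lies between $(1-\gamma\mu)^D\ge\frac12$ and $(1+\gamma\mu)^D\le2$. This gives the bound on $h$.

\smallskip
\emph{Step 2: the projectors.} Let $H$ be the real Hilbert space with an orthonormal basis indexed by the finite words over $[D]$. Let $e_0$ be the basis vector of the empty word. Let $S_i$ be the shift that prepends the letter $i$; these are the creation operators of the full Fock space. They are isometries with mutually orthogonal ranges. With $\eps=\sqrt{3\mu}\le1/5$, define
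\[
S_\tau=D^{-1/2}\sum_{i=1}^D\tau(i)S_i,\qquad G_\tau=S_\tau-\eps I,\qquad
P_\tau=G_\tau(G_\tau^*G_\tau)^{-1}G_\tau^*,\qquad Q_\tau=I-P_\tau .
\]
Since $S_\tau$ is an isometry, $(1-\eps)^2I\preceq G_\tau^*G_\tau\preceq(1+\eps)^2I$. So $P_\tau$ is a well-defined orthogonal projector, and
\begin{equation}\label{eq:PG}
\tfrac56\|G_\tau^*x\|\le\|P_\tau x\|\le\tfrac54\|G_\tau^*x\| .
\end{equation}
As $\E_\pi G_\tau^*x=-\eps x$, Jensen's inequality gives
\begin{equation}\label{eq:meanP}
\E_\pi P_\tau\succeq\tfrac{25}{36}\eps^2I\succeq2\mu I .
\end{equation}

Suppose $P_\tau x=0$, that is, $S_\tau^*x=\eps x$. If $\tau'$ is drawn from $K(\tau,\cdot)$, then
\[
G_{\tau'}^*x=-\gamma\eps x+D^{-1/2}\sum_{i=1}^D\big(\tau'(i)-(1-\gamma)\tau(i)\big)S_i^*x .
\]
The coefficients in the sum are independent and centered, with variance at most $2\gamma$. Since $\sum_i\|S_i^*x\|^2\le\|x\|^2$,
\begin{equation}\label{eq:smallstep}
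\E\|G_{\tau'}^*x\|^2\le(\gamma^2\eps^2+2\gamma/D)\|x\|^2\le9\gamma^2\mu\|x\|^2 .
\end{equation}
Let $e_i=Q_{\tau_i}e_{i-1}$. Since $G_\tau^*e_0=-\eps e_0$, inequality~\eqref{eq:PG} gives $\|e_1\|^2\ge15/16$. Inequalities~\eqref{eq:PG} and~\eqref{eq:smallstep} apply conditionally to every later step. As $15\gamma^2\mu\le1/5$, we obtain
\begin{equation}\label{eq:slow}
\E\|e_k\|^2\ge\tfrac{15}{16}(1-15\gamma^2\mu)^{k-1}\ge\tfrac{15}{16}e^{-18\gamma^2\mu k}.
\end{equation}

\smallskip
\emph{Step 3: distance from the root.} Consider the weighted inner product $\langle x,y\rangle_\circ=\sum_w4^{|w|}x_wy_w$, where $|w|$ is the length of the word $w$. On vectors of finite weighted norm,
\[
\|S_\tau x\|_\circ=2\|x\|_\circ,\qquad\|S_\tau^*x\|_\circ\le\tfrac12\|x\|_\circ,\qquad
\langle y,S_\tau z\rangle_\circ=4\langle S_\tau^*y,z\rangle_\circ .
\]
We have $G_\tau^*G_\tau=(1+\eps^2)I-\eps(S_\tau+S_\tau^*)$, and the last term has weighted operator norm at most $\frac12$. By the Neumann series, $(G_\tau^*G_\tau)^{-1}$ has weighted operator norm at most $2$.

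Write $y=Q_\tau x=x-G_\tau z$ with $z=(G_\tau^*G_\tau)^{-1}G_\tau^*x$. Both $z$ and $y$ have finite weighted norm if $x$ does. Since $S_\tau^*y=\eps y$, we have $\langle y,G_\tau z\rangle_\circ=3\eps\langle y,z\rangle_\circ$. Thus $\|y\|_\circ^2=\langle y,x\rangle_\circ-3\eps\langle y,z\rangle_\circ$, which implies
\[
\|Q_\tau x\|_\circ\le\|x\|_\circ+6\eps\|G_\tau^*x\|_\circ .
\]
In particular, $\|e_1\|_\circ\le1+6\eps^2\le5/4$. Estimate~\eqref{eq:smallstep} also holds in the weighted norm, because $\sum_i\|S_i^*x\|_\circ^2\le\|x\|_\circ^2$. Since $6\eps\cdot3\gamma\sqrt\mu\le32\gamma\mu$, Minkowski's inequality gives $(\E\|e_i\|_\circ^2)^{1/2}\le\frac54e^{32\gamma\mu i}$.

Let $r$ be the least integer with $2^r\ge(\gamma\mu)^{-2}e^{42\gamma\mu k}$. Then $2\le r\le4\Lambda+61\gamma\mu k$. Let $H'$ be the span of the words of length less than $r$, let $\Pi$ be the projector onto $H'$, and let $\Pi^\perp=I-\Pi$. Then $d:=\dim H'\le D^r\le e^{\Lambda r}$, and
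\begin{equation}\label{eq:tail}
(\E\|\Pi^\perp e_i\|^2)^{1/2}\le\tfrac54\,2^{-r}e^{32\gamma\mu k}\qquad(0\le i\le k).
\end{equation}

\smallskip
\emph{Step 4: truncation.} Let $Q'_\tau$ be the spectral projector of $\Pi Q_\tau\Pi$ for the interval $[1-\mu,1]$. Its range lies in $H'$, and
\begin{equation}\label{eq:rounding}
(1-\mu)Q'_\tau\preceq\Pi Q_\tau\Pi,\qquad\mu(\Pi-Q'_\tau)\preceq\Pi P_\tau\Pi .
\end{equation}
By~\eqref{eq:meanP},
\begin{equation}\label{eq:meanQ}
\E_\pi Q'_\tau\preceq\frac{1-2\mu}{1-\mu}\,\Pi\preceq(1-\mu)\Pi .
\end{equation}
For $x\in H$, put $y=Q_\tau x$ and $v=x-y$. Then $P_\tau\Pi y=-P_\tau\Pi^\perp y$ and $Q_\tau\Pi v=-Q_\tau\Pi^\perp v$. Hence~\eqref{eq:rounding} gives
\[
\|(I-Q'_\tau)y\|^2\le(1+1/\mu)\|\Pi^\perp y\|^2,\qquad\|Q'_\tau v\|^2\le2\|\Pi^\perp v\|^2 .
\]
Since $Q'_\tau x-Q_\tau x=Q'_\tau v-(I-Q'_\tau)y$, it follows that
\[
\|Q'_\tau x-Q_\tau x\|\le\big(\sqrt{1+1/\mu}+\sqrt2\big)\|\Pi^\perp Q_\tau x\|+\sqrt2\,\|\Pi^\perp x\| .
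\]
The two coefficients sum to at most $\frac85\mu^{-1/2}$.

Let $e'_0=e_0$ and $e'_i=Q'_{\tau_i}e'_{i-1}$. Since the $Q'_\tau$ are contractions,
\[
\|e'_k-e_k\|\le\sum_{i=1}^k\|(Q'_{\tau_i}-Q_{\tau_i})e_{i-1}\| .
\]
Using~\eqref{eq:tail}, the inequality $k\le e^{\gamma\mu k}/(\gamma\mu)$ and the choice of $r$, we get
\[
(\E\|e'_k-e_k\|^2)^{1/2}\le2k\mu^{-1/2}2^{-r}e^{32\gamma\mu k}\le2\sqrt{\gamma\mu}\,e^{-9\gamma\mu k}\le\tfrac14e^{-9\gamma^2\mu k}.
\]
Since $(\sqrt{15/16}-\frac14)^2>\frac12$, this and~\eqref{eq:slow} give $\E\|e'_k\|^2\ge\frac12e^{-18\gamma^2\mu k}$.

Finally, identify $H'$ with $\R^d$. Let the block indexed by $\tau$ consist of an orthonormal basis of the range of $\Pi-Q'_\tau$. This range is nonzero, as it contains $G_\tau e_0$. By~\eqref{eq:meanQ}, the matrix formed by all these blocks has rank $d$ and satisfies $\mu_\tA\ge\mu$. With right-hand side $-e_0$ and initial iterate zero, the residual errors of TRBGS are exactly the vectors $e'_i$.
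\end{proof}

\section{Examples}\label{sec:examples}

The examples in this section are analytic; we report no numerical experiments.

\subsection{Cyclic orders and networks}

A fixed cyclic order of $N$ blocks is an irreducible chain with uniform stationary distribution. The eigenvalues of $(K+K^*)/2$ are $\cos(2\pi i/N)$ for $0\le i<N$, so $\gamma=1-\cos(2\pi/N)$. Theorems~\ref{thm:main} and~\ref{thm:sharp} therefore give the exact size of the gap found in~\cite{SY}.

\begin{corollary}
For every tensor and every cyclic order of $N\ge2$ blocks,
\[
1-\rho_\tA(K)\ge\big(1-\cos(2\pi/N)\big)\big(1-\rho_\tA(K_\pi)\big),
\]
apart from the excluded case $\delta_\tA=1$. The constant is best possible for every $N$.
\end{corollary}

Now suppose that $N$ servers hold one block each, and that the residual follows a lazy random walk among them. On a ring, $h$ and $1/\gamma$ are both of order $N^2$. The argument of Section~\ref{sec:markov} bounds the slowdown by $O(N^4)$, whereas the true worst-case slowdown is $\Theta(N^2)$. On a regular expander of bounded degree, the bound $O(\log^2N)$ improves to $O(1)$.

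\subsection{Exchanging one slice per iteration}

Dependent sampling can also be faster than independent sampling. Let $T$ consist of all subsets of $[n]$ of size $s$, where $1\le s<n$. Let $K$ replace a uniformly chosen member of the block by a uniformly chosen nonmember. This is the Bernoulli-Laplace chain. It is symmetric, and its second largest eigenvalue is $1-n/(s(n-s))$~\cite{DS}. Thus $\gamma=n/(s(n-s))$.

An exchange step loads one new slice. An independent uniform block contains on average $s(n-s)/n=1/\gamma$ slices that were not in the previous block. The decay exponents per loaded slice are therefore
\[
\eta_{\rm ex}=-\log\rho_\tA(K),\qquad\eta_{\rm ind}=-\gamma\log\rho_\tA(K_\pi).
\]

\begin{corollary}
Every tensor with $\delta_\tA<1$ satisfies $\eta_{\rm ex}\ge(1-\delta_\tA)\,\eta_{\rm ind}$. For every $s$, there is a tensor with
\[
\eta_{\rm ex}\ge\frac{s}{5\log(s+1)}\,\eta_{\rm ind}>0 .
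\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\eta_{\rm ex}\ge\gamma\delta_\tA$. The first claim follows from $-\log(1-\delta)\le\delta/(1-\delta)$.

For the second, take an $(s+1)\times n$ matrix with independent standard normal entries, where $n\ge2s$ is large. Its columns are almost surely in general position. Fix $s-1$ columns. The normalized projections $w_i$ of the other $n'=n-s+1$ columns onto the plane orthogonal to them have independent uniform angles $\varphi_i$. By Hoeffding's inequality,
\[
\Big\|\sum_i(\cos2\varphi_i,\sin2\varphi_i)\Big\|\le n'/4
\]
with probability at least $1-4e^{-n'/64}$. On this event, $\sum_i\langle w_i,y\rangle^2\ge3n'/8$ for every unit vector $y$ in the plane. For large $n$, a union bound gives a matrix with this property for all of the at most $n^{s-1}$ choices of fixed columns.

After the first iteration, the error is orthogonal to the $s-1$ retained columns, so it lies in the corresponding plane. The expected fraction of its squared norm removed by the next step is at least $(3n'/8-1)/(n'-1)\ge1/3$. Thus $\eta_{\rm ex}\ge\log(3/2)$.

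On the other hand, testing $\E_\pi\sQ_\tau$ on the identity gives $1-\delta_\tA\ge\E_\pi\tr Q_\tau/(s+1)=1/(s+1)$. Since $\gamma\le2/s$, we have $0<\eta_{\rm ind}\le2\log(s+1)/s$. The claim follows because $\log(3/2)>2/5$.
\end{proof}

So exchanging one slice at a time loses at most the factor $1-\delta_\tA$ per loaded slice, which is close to one for slowly converging problems. On other problems it gains a factor of order $s/\log s$.

\section{Conclusion}

The convergence theorem for TRBGS does not need independent blocks. Along any irreducible Markov chain, the gap in the mean-square convergence factor is at least $\gamma$ times the gap under independent sampling, and this is sharp for every chain. In high dimension, the asymptotic rate can be preceded by a long phase governed by $\gamma^2$.

We have not determined the smallest power of $d$ that can replace $\sqrt d$ in Theorem~\ref{thm:main}. The iteration counts in Section~\ref{sec:dimension} also leave a gap of one logarithmic factor. Extensions to momentum methods and to the factorized methods of~\cite{source} remain to be worked out.

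\end{document}
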